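# Cross, Cover, & Pay: An Ω(log² n) Lower Bound for Online Connected Dominating Sets in Segment Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Online Connected Dominating Set* problem (OCDS), a graph with $n$ nodes is known in advance, demand nodes arrive over time, and an algorithm must grow a small connected subgraph that dominates them. Hamann, Markarian, Meyer auf der Heide, and Wahby introduced the problem to model the placement of charging stations in a robot warehouse. They gave an $\mathcal O(\log^2 n)$-competitive randomized algorithm and asked whether geometric graphs admit better ratios. We show that intersection graphs of line segments in the plane, of arbitrary lengths and directions, do not. On these graphs, every randomized algorithm has competitive ratio $\Omega(\log^2 n)$ against an oblivious adversary, even if it knows the segments and has unlimited running time. The earlier lower bounds concern general graphs, and they either lose a factor of $\log\log n$ or need a complexity assumption. Our construction also gives a tight $\Omega(\log^2 n)$ bound for hitting planar strips online with given points.

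**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** connected dominating set, competitive analysis, lower bound, segment graph, online hitting set

## 1 Introduction

Does it help a charging algorithm that a warehouse floor is flat? Hamann *et al.* [14] describe a warehouse by a graph. Nodes become busy one after another, every busy node needs a charger nearby, and the chargers must form a connected network. The graph in this model is arbitrary, whereas a real floor plan is drawn in the plane.

Consider a floor that consists of straight lanes. Any lane can be fitted with a charging rail at unit cost, and a busy lane is served if it has a rail or crosses a lane that has one. The resulting graph is a *segment graph*: its nodes are line segments in the plane, and two nodes are adjacent if their segments intersect. We study the following problem on such graphs.

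▶ **Definition 1.** (Online Connected Dominating Set problem - OCDS [14]) A connected graph $G=(V,E)$ is known in advance. In step $s$, a set $D_s\subseteq V$ of demands is revealed. The algorithm may then add nodes to its solution, but may never remove any. After each step, the solution must induce a connected subgraph, and every demand so far must belong to it or have a neighbor in it. The cost is the number of nodes in the final solution.

A randomized algorithm is *$c$-competitive* against an oblivious adversary if its expected cost on every fixed input is at most $c\cdot\mathcal{OPT}$ plus a constant. Here $\mathcal{OPT}$ is the optimal offline cost, and the constant depends on neither the graph nor the demands.

Hamann *et al.* give an $\mathcal O(\log^2 n)$-competitive algorithm for graphs with $n$ nodes. They infer its optimality from Korman's lower bound for the *Online Set Cover* problem (OSC) [18]. That bound applies to polynomial-time algorithms and assumes $\mathcal{NP}\not\subseteq\mathcal{BPP}$. This leaves two possible routes to a better ratio. One is to spend more time on computation. The other, which is their first open problem, is to exploit a restricted graph class such as geometric graphs.

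We show that for segment graphs the two routes together gain at most a constant factor. *Every randomized algorithm for OCDS on segment graphs with at most $n$ nodes has competitive ratio $\Omega(\log^2 n)$, regardless of its running time* (Theorem 9). The same bound holds for hitting strips in the plane (Corollary 10). The proof is self-contained apart from textbook facts. It uses segments of very different lengths, and the bound does not extend to the unit disk graphs used in the simulations of [14] (see Section 5).

## 2 Related Work

We first review online domination and covering, and then the geometric results and the techniques on which we build.

### 2.1 Online Connected Dominating Sets and Set Cover

Markarian [20] has extended OCDS to leased nodes. Eidenbenz [11] and De *et al.* [9] have studied connected domination on geometric graphs in a different model, in which the graph itself arrives online.

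The general lower bounds for OCDS come from OSC. For at most $n$ sets and $n$ elements, Alon *et al.* [2] have given an $\mathcal O(\log^2 n)$-competitive algorithm and a deterministic lower bound of $\Omega(\log^2 n/\log\log n)$. Korman [18] has proved the conditional bound mentioned above. Following work of Doron-Arad and Naor [10], Levin [19] has recently obtained an unconditional randomized lower bound, which is $\Omega(\log^2 n/\log\log n)$ in this regime. This is the closest earlier result to ours. We remove its $\log\log n$ factor, and we do so with an instance drawn in the plane. Our use of a random root-to-leaf path to make old purchases useless (Lemma 8) is taken from Korman and Levin.

### 2.2 Geometric Hitting Sets

Geometry often saves a logarithmic factor. Logarithmic ratios are known for hitting intervals [12], for covering by squares [17], and for hitting disks [22]. Bhore *et al.* [6] have asked whether geometric set systems escape the product of two logarithms. They have obtained the ratio $\mathcal O(\log n\log\log n)$ for weighted systems of linear shallow-cell complexity. Our result shows that strips do not escape it.

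Lower bounds on $\varepsilon$-nets for lines are due to Alon [1], Balogh and Solymosi [4], and Balogh and Samotij [3], and the optimal bound is due to Hoshen and Samotij [15]. Our Lemma 2 is a colored and robust strengthening of the optimal bound. As in [3, 4], the points are chosen from a grid by a probabilistic argument.

Three further ideas are borrowed. Testing the agreement of several parties by a covering gadget follows Feige [13]. Lemma 3 adapts two-server private information retrieval [8], in the form with derivatives due to Woodruff and Yekhanin [21], and combines several copies of it in the spirit of Beimel and Stahl [5]. Lemma 5 pushes an unwanted product into a higher power of $\varepsilon$, as in approximate matrix multiplication [7].

## 3 Hard Instance

Let $q$ be a sufficiently large prime and let $r=\lceil 16\ln q\rceil$. We write $[k]=\{0,\dots,k-1\}$. The graph will have $2^{\mathcal O(q)}$ nodes, and the input will consist of $q$ phases of $q$ steps each.

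In each step, the adversary reveals a fresh random *shift* $c\in\mathbb F_q^r$. A point set makes it expensive to react to a shift that was not known beforehand. A hidden labeling lets one offline solution serve all $q^2$ shifts. An encoding by integer products allows us to draw both in the same plane.

**The point set.** Let
$$R=2^{300q},\qquad F=R^2,\qquad \Delta=R^6,\qquad N=2rF\Delta,\qquad m=qN .$$
Consider the grid $W=[F]\times[N]$. For $b\in[N/2]$ and $g\in[\Delta]$, the *grid line* $e=(b,g)$ is the set $\{(x,b+xg):x\in[F]\}\subseteq W$. There are $N\Delta/2$ grid lines. Every grid point lies on at most $\Delta$ of them, and two of them share at most one point.

We give each index $t\in\{1,\dots,m\}$ a *party* $i(t)\in\{1,\dots,r\}$ and a *value* $z(t)\in\mathbb F_q$, so that every combination occurs $N/r$ times. Under a shift $c$, the *color* of $t$ is $z(t)+c_{i(t)}$. Each of the $q$ colors thus has $N$ indices.

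Suppose that the indices are placed at points $p_1,\dots,p_m\in W$. A grid line is *$c$-complete* if it contains a point of every color. For a set $A$ of indices, let $\tau(A,c)$ be the least number of indices that must be added to $A$ so that the corresponding points meet every $c$-complete line.

▶ **Lemma 2.** *There is a constant $0<\rho\le 1/20$ such that, for every sufficiently large prime $q$, there are distinct points $p_1,\dots,p_m\in W$ with the following property. If $|A|\le\rho m$ and $c$ is uniform in $\mathbb F_q^r$, then $\mathbb E[\tau(A,c)]\ge N/20$.*

The proof is given in Appendix A. We fix such points and write $p_t=(x_t,y_t)$.

**The hidden labeling.** Let $d_0=3\lceil q^{2/3}\rceil$ and $d=rd_0$. We call the elements of $\mathbb F_q^d$ *sites* and the elements of $\mathbb F_q^{d+1}$ *labels*. Their coordinates are numbered $1,\dots,d$ and $0,\dots,d$, respectively.

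▶ **Lemma 3.** *There are vectors $f_{s,i}\in\mathbb F_q^d$ and $h_{s,i}\in\mathbb F_q^{d+1}$, for $1\le s\le q^2$ and $1\le i\le r$, with the following property. For every sequence of shifts $c^1,\dots,c^{q^2}$, there are functions $J:\mathbb F_q^d\to\mathbb F_q^{d+1}$ and $\omega_s:\mathbb F_q^d\to\mathbb F_q$ such that*
$$\langle h_{s,i},J(a+f_{s,i})\rangle=\omega_s(a)-c^s_i\qquad\text{for all } s,\ i,\text{ and } a. \tag{1}$$

**Proof.** Since $\binom{d_0}{3}\ge q^2$, we can choose distinct three-element sets $I_1,\dots,I_{q^2}\subseteq\{1,\dots,d_0\}$. Let $\chi_s$ be the indicator vector of $I_s$. Split each site $a$ into $r$ blocks $a^1,\dots,a^r$ of length $d_0$. Let $f_{s,i}$ equal $\chi_s$ in block $i$ and zero elsewhere, and let
$$h_{s,i}=\Big(2,\ \sum_{i'\ne i}f_{s,i'}-f_{s,i}\Big).$$
Given the shifts, define
$$P_i(a^i)=\sum_s c_i^s\prod_{j\in I_s}a^i_j,\qquad P(a)=\sum_iP_i(a^i),\qquad J(a)=\big(P(a),\nabla P(a)\big).$$

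Fix $s$ and $a$, and put $\psi_i(T)=P_i(a^i+T\chi_s)$. This polynomial has degree at most three. Its cubic coefficient is $c^s_i$, because every other set $I_{s'}$ meets $I_s$ in at most two elements. Comparing coefficients gives
$$2\psi_i(1)-\psi_i'(1)=2\psi_i(0)+\psi_i'(0)-c^s_i .$$
The left side of (1) equals $2\psi_i(1)-\psi_i'(1)+\sum_{i'\ne i}\big(2\psi_{i'}(0)+\psi_{i'}'(0)\big)$. Hence (1) holds with $\omega_s(a)=\sum_{i'=1}^r\big(2\psi_{i'}(0)+\psi_{i'}'(0)\big)$. ◀

**The encoding.** We now let one integer product carry both operations in (1), using Kronecker substitution. Let
$$K=d+1,\qquad L=2(r+1)K,\qquad \Lambda=3L,\qquad H=\Lambda^2q^2,\qquad Z=H+\Lambda q^2 .$$
Write an integer $\beta\in[Z^\Lambda]$ in base $Z$, with positions numbered from $0$. Let $\operatorname{site}(\beta)\in\mathbb F_q^d$ consist of its digits in positions $rK+1,\dots,rK+d$, reduced modulo $q$. Let $\operatorname{check}(\beta)\in\mathbb F_q$ be its digit in position $2L+rK$, reduced modulo $q$. We call $\beta$ *small* if all its digits are below $H$.

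Representing field elements by integers in $[q]$, define for every step $s$, party $i$, and label $\ell$
$$u_s=\sum_{i'=1}^r\sum_{j=1}^d f_{s,i'}[j]\,Z^{i'K+j}+Z^L\sum_{i'=1}^r\sum_{j=0}^d h_{s,i'}[j]\,Z^{i'K-j},$$
$$k_{i,\ell}=Z^{(r-i)K}+Z^L\sum_{j=0}^d\ell[j]\,Z^{(r-i)K+j}.$$

▶ **Lemma 4.** *If $b_1$ is small, then $\beta=b_1+k_{i,\ell}u_s$ lies in $[Z^\Lambda]$ and satisfies*
$$\operatorname{site}(\beta)=\operatorname{site}(b_1)+f_{s,i},\qquad \operatorname{check}(\beta)=\operatorname{check}(b_1)+\langle h_{s,i},\ell\rangle .$$

**Proof.** View the definitions as polynomials $u_s=u'+Z^Lu''$ and $k_{i,\ell}=k'+Z^Lk''$ in $Z$. The four parts have degree below $L/2$. Therefore $k'u'$, $Z^L(k'u''+k''u')$, and $Z^{2L}k''u''$ occupy disjoint ranges of positions below $\Lambda$.

For $1\le j\le d$, the coefficient of $Z^{rK+j}$ in $k'u'$ is $f_{s,i}[j]$. The coefficient of $Z^{rK}$ in $k''u''$ is $\sum_j h_{s,i}[j]\,\ell[j]$. In both cases only $i'=i$ contributes, since $d<K$. Every coefficient of the product is below $\Lambda q^2$, so adding $b_1$ causes no carries. ◀

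**The graph.** Let $M=FZ^\Lambda$, so that $x_tu_s<M$ for all $t$ and $s$. A *frame* is a pair $(b_0,b_1)$ with $b_0\in[M]$ and $b_1$ small. There are $\Phi=MH^\Lambda$ frames. In every step, each frame will hold one copy of the point set. The graph has three kinds of nodes.

- A *station* is a tuple $(t,\ell,\beta_0,\beta_1,\sigma)$. Here $t$ is an index, $\ell$ is a label, $\beta_0\in[2M]$, $\beta_1\in[Z^\Lambda]$, and $\sigma\in\{0,1\}^q$. We require $\operatorname{check}(\beta_1)=z(t)$.
- A *request* is a tuple $(s,b_0,b_1,e,\nu)$. Here $1\le s\le q^2$, $(b_0,b_1)$ is a frame, $e$ is a grid line, and $\nu$ is a binary string of length $\lceil s/q\rceil$.
- The *hub* is a single node that is adjacent to all stations and to no request.

We call $\sigma$ and $\nu$ the *addresses* of their nodes. A station and a request are adjacent if and only if
$$\beta_0=b_0+x_tu_s,\qquad \beta_1=b_1+k_{i(t),\ell}\,u_s,\qquad p_t\in e,\qquad \nu\text{ is a prefix of }\sigma. \tag{2}$$
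Requests are pairwise non-adjacent. Requests without an adjacent station are omitted, which makes the graph connected. Edges between stations play no role in the analysis.

▶ **Lemma 5.** *For a suitable choice of the edges between stations, this graph is a segment graph. It has $2^{\mathcal O(q)}$ nodes.*

**Proof.** We have $\Lambda=\mathcal O(q^{2/3}\log^2q)$ and $Z=q^{\mathcal O(1)}$, so $Z^\Lambda$ and $q^{d+1}$ are $2^{o(q)}$. Hence every entry of a tuple ranges over $2^{\mathcal O(q)}$ values, which gives the size bound.

Read $\sigma$ as a binary number with its first bit most significant, and let $\eta=2^{-q-1}$. The strings with prefix $\nu$ form an integer interval $[\nu^-,\nu^+]$. Let
$$I_\nu=\big[(\nu^--\tfrac13)\eta,\ (\nu^++\tfrac13)\eta\big]\subset\big(-\tfrac12,\tfrac12\big).$$
For a small $\varepsilon>0$, we represent a station by the graph of the affine function
$$\alpha\mapsto\beta_0+\varepsilon\beta_1+\varepsilon^2(y_t+\sigma\eta)-(x_t+\varepsilon k)\,\alpha,\qquad\text{where } k=k_{i(t),\ell}.$$
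We represent a request with $e=(b,g)$ by the vertical segment at abscissa $u_s+\varepsilon^2g$ whose ordinates form the interval $b_0+\varepsilon b_1+\varepsilon^2(b+I_\nu)$. The line meets the segment if and only if
$$(\beta_0-b_0-x_tu_s)+\varepsilon(\beta_1-b_1-ku_s)+\varepsilon^2(y_t-b-x_tg+\sigma\eta)-\varepsilon^3kg\ \in\ \varepsilon^2I_\nu .$$

The third bracket is an integer multiple of $\eta$, so it is never an endpoint of $I_\nu$. For all sufficiently small $\varepsilon$, the condition therefore holds exactly when the first two brackets vanish and the third lies in $I_\nu$. As $0\le\sigma\eta<1/2$, the third bracket lies in $I_\nu$ exactly when $y_t=b+x_tg$ and $\nu$ is a prefix of $\sigma$. This is (2). There are finitely many pairs of nodes, so one $\varepsilon$ works for all of them, with no line passing through an endpoint of a request.

We can now move the requests horizontally, by amounts too small to change these incidences, so that their abscissae are distinct. They are then pairwise disjoint. Finally, we cut all station lines to a common range of abscissae that contains $-1$ and all requests. The hub is a long vertical segment at abscissa $-1$. ◀

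**The input.** The demands are generated as follows. They do not depend on the actions of the algorithm.

> **Adversary 1**
>
> Choose $\sigma^*\in\{0,1\}^q$ and shifts $c^1,\dots,c^{q^2}$ uniformly and independently.
>
> **Phase $j$** ($j=1,\dots,q$). Let $\nu_j$ consist of the first $j$ bits of $\sigma^*$.
>
> **Step $s$** ($s=(j-1)q+1,\dots,jq$). Reveal the requests $(s,b_0,b_1,e,\nu_j)$ for all frames $(b_0,b_1)$ and all $c^s$-complete lines $e$.

The proof of Lemma 6 shows that each of these tuples has an adjacent station, so none of them has been omitted.

## 4 Competitive Analysis

In this section, we show that the online and offline costs differ by a factor of $\Omega(q^2)$. Let $B=m\Phi$.

▶ **Lemma 6.** *Every input generated by Adversary 1 satisfies $\mathcal{OPT}\le 7B/q$.*

**Proof.** Let $J$ and $\omega_s$ be given by Lemma 3 for the chosen shifts. Select the hub and all stations with $\sigma=\sigma^*$ and $\ell=J(\operatorname{site}(\beta_1))$. This set is connected. Since $q$ divides $Z$, the number of selected stations is
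$$m\cdot 2M\cdot \frac{Z^\Lambda}{q}=\frac{2B}{q}\Big(1+\frac1\Lambda\Big)^{\Lambda}\le \frac{6B}{q}.$$

Consider a revealed request $(s,b_0,b_1,e,\nu_j)$ and let $a=\operatorname{site}(b_1)$. As $e$ is $c^s$-complete, it contains a point $p_t$ of color $\operatorname{check}(b_1)+\omega_s(a)$. Put $i=i(t)$ and $\ell=J(a+f_{s,i})$, and define $\beta_0$ and $\beta_1$ by (2). Then $\beta_0\in[2M]$. Lemma 4 and Equation (1) give $\beta_1\in[Z^\Lambda]$ and
$$\operatorname{site}(\beta_1)=a+f_{s,i},\qquad \operatorname{check}(\beta_1)=\operatorname{check}(b_1)+\omega_s(a)-c_i^s=z(t).$$
Thus $(t,\ell,\beta_0,\beta_1,\sigma^*)$ is a selected station, and it is adjacent to the request. ◀

Now fix a deterministic online algorithm. A node is *$j$-live* if $\nu_j$ is a prefix of its address. Let $Q_j$ be the number of $j$-live nodes that the algorithm owns at the end of phase $j$.

▶ **Lemma 7.** *For every phase $j$, we have $\mathbb E[Q_j]\ge\rho B/4$.*

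**Proof.** Fix a step $s$ of phase $j$, and condition on $\sigma^*$ and $c^1,\dots,c^{s-1}$. This determines the solution before the step and leaves $c^s$ uniform.

We assign each $j$-live node to at most one pair consisting of a frame and an index. A station is assigned to the frame $(\beta_0-x_tu_s,\ \beta_1-k_{i(t),\ell}u_s)$ and to its index $t$, provided that this pair of numbers is a frame. A request of step $s$ is assigned to its own frame and to the least index $t$ with $p_t\in e$. No other node is assigned. For a frame $\phi$, let $A_\phi$ be the set of indices $t$ such that the algorithm owns, before the step, a node assigned to $(\phi,t)$.

A request with frame $\phi$ and line $e$ can be dominated only by itself or by a station satisfying (2). If the request is revealed in step $s$, then any such node is $j$-live and is assigned to a pair $(\phi,t)$ with $p_t\in e$. The algorithm must therefore extend every $A_\phi$ to a set that meets all $c^s$-complete lines. So it buys at least $\sum_\phi\tau(A_\phi,c^s)$ new $j$-live nodes.

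Suppose that it owns at most $\rho B/2$ nodes that are $j$-live before the step. Then $\sum_\phi|A_\phi|\le\rho m\Phi/2$, and at least $\Phi/2$ frames satisfy $|A_\phi|\le\rho m$. By Lemma 2, the conditional expectation of the number of new $j$-live nodes is at least $\Phi N/40=B/(40q)$.

Let $\theta=\Pr[Q_j\le\rho B/2]$. Since nodes are never removed, the supposition holds with probability at least $\theta$ in each of the $q$ steps of the phase. Hence $\mathbb E[Q_j]\ge\theta B/40\ge\theta\rho B/2$. The definition of $\theta$ also gives $\mathbb E[Q_j]\ge(1-\theta)\rho B/2$. Averaging the two bounds proves the lemma. ◀

▶ **Lemma 8.** *The expected cost of the algorithm is at least $\rho qB/8$.*

**Proof.** Let $C_i$ be the number of nodes bought in phase $i$. The input up to the end of phase $i$ is independent of the bits of $\sigma^*$ after position $i$. Given this input, a node bought in phase $i$ is therefore $j$-live with probability at most $2^{i-j}$ for every $j\ge i$. Together with Lemma 7, this yields
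$$\frac{\rho qB}{4}\le\sum_{j}\mathbb E[Q_j]\le\sum_i\sum_{j\ge i}2^{i-j}\,\mathbb E[C_i]\le 2\sum_i\mathbb E[C_i].\qquad ◀$$

Comparing Lemma 6 with Lemma 8 gives our main result.

▶ **Theorem 9.** *Every randomized algorithm for OCDS on segment graphs with at most $n$ nodes has competitive ratio $\Omega(\log^2n)$ against an oblivious adversary. This holds even if the algorithm is given the segments and has unlimited running time.*

**Proof.** Lemma 8 holds for every outcome of the algorithm's random choices. So some fixed input of Adversary 1 causes expected cost at least $\rho qB/8$, while $\mathcal{OPT}\le 7B/q$. As $B/q\ge1$, the competitive ratio is at least $\rho q^2/56-\mathcal O(1)$. By Lemma 5 and Bertrand's postulate, for every sufficiently large $n$ there is a prime $q=\Theta(\log n)$ for which the graph has at most $n$ nodes. ◀

This matches the upper bound of [14]. The next bound matches the upper bound of [2].

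▶ **Corollary 10.** *Suppose that at most $n$ points and at most $n$ strips of arbitrary widths and directions in the plane are known in advance. Some of the strips arrive online, and each must be hit on arrival by an irrevocably selected point. Every randomized algorithm that minimizes the number of selected points has competitive ratio $\Omega(\log^2 n)$ against an oblivious adversary. In particular, this bound holds unconditionally for OSC with at most $n$ sets and $n$ elements.*

**Proof.** Map the station line $\alpha\mapsto Y-X\alpha$ to the point $(X,Y)$. Map the request $\{\alpha\}\times I$ to the strip $\{(X,Y):Y-X\alpha\in I\}$. This preserves incidences. Present the strips of each step one at a time. A hitting set algorithm then becomes an algorithm for our OCDS inputs by buying the hub in addition, so Lemma 8 applies to it with a loss of one node. The stations selected in Lemma 6 form an offline hitting set. We conclude as in Theorem 9. ◀

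## 5 Open problems

We have shown that segment graphs are as hard for OCDS as general graphs, up to a constant factor. Our constants are very large, and the result is not meant to predict the behavior of real warehouses.

Some geometric classes are easier. On unit disk graphs, one can buy every undominated demand and connect it by a shortest path. These demands are pairwise non-adjacent, so there are at most $5\cdot\mathcal{OPT}$ of them, and they lie in a tree with at most $6\cdot\mathcal{OPT}$ nodes. The standard analysis of greedy Steiner trees [16] then gives the ratio $\mathcal O(\log n)$.

It remains to locate the boundary between the two behaviors. Our construction uses many directions and many lengths, so segments of equal length and segments in a bounded number of directions are natural next cases. Another question is whether the ratio becomes smaller for lanes whose length-to-width ratio grows only slowly with $n$, and at what rate of growth the full $\log^2 n$ appears.

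## A Proof of Lemma 2

**Proof.** Let $\kappa=\rho-\rho\ln\rho-(1-\rho)\ln(1-\rho)$, and choose the constant $\rho>0$ so small that
$$6\,(9\rho+8\sqrt\kappa)\le 1/10. \tag{3}$$
In particular, $\rho\le1/20$ and $\kappa\le1$. Asymptotic notation refers to $q\to\infty$.

Suppose that the lemma is false. Then every sequence of distinct points has a set $A$ with $|A|\le\rho m$ and $\mathbb E_c[\tau(A,c)]<N/20$. Sequences of distinct points make up a fraction of at least $(1-q/F)^m\ge \exp(-\rho m)$ of $W^m$. There are at most $\exp((\kappa-\rho)m)$ candidates for $A$. Hence one fixed set $A$ has this property for a family $\mathcal S$ of sequences of distinct points with $|\mathcal S|\ge \exp(-\kappa m)|W|^m$.

Draw $(p_1,\dots,p_m)$ uniformly from $\mathcal S$, and draw a uniform shift $c$ independently. We will show that $\mathbb E[\tau(A,c)]>N/20$, which is a contradiction. To do so, we expose the points one at a time and maintain a weight on every grid line. In expectation, much of the weight ends up on complete lines that avoid $A$, while no small set of further points can meet much of it.

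**Step 1: The next point is hard to predict.** Let $\pi_t(v)=\Pr[p_t=v\mid p_1,\dots,p_{t-1}]$ and $\mathrm{KL}_t=\sum_v\pi_t(v)\ln(|W|\pi_t(v))$. The chain rule for entropy gives
$$\sum_t\mathbb E[\mathrm{KL}_t]=\ln\frac{|W|^m}{|\mathcal S|}\le\kappa m. \tag{4}$$

Let $\lambda_t(v)=\pi_t(v)$ if $\pi_t(v)\le R/|W|$, and let $\lambda_t(v)=0$ otherwise. We call $p_t$ *light* if $\pi_t(p_t)\le R/|W|$, and *heavy* otherwise. For $S\subseteq W$, let $X_t(S)$ be the indicator that $p_t$ is light and lies in $S$. Its conditional expectation given the earlier points is $\lambda_t(S)=\sum_{v\in S}\lambda_t(v)$. Every grid line $e$ satisfies $\lambda_t(e)\le R/N\le1/2$.

Since $x\ln x\ge-1$, the negative terms of $\mathrm{KL}_t$ sum to at least $-1$. The conditional probability that $p_t$ is heavy is therefore at most $(\mathrm{KL}_t+1)/\ln R$. By (4),
$$\mathbb E[\text{number of heavy points}]\le \frac{2m}{\ln R}\le \frac{N}{100}. \tag{5}$$

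**Step 2: Typical lines.** Let $\delta_t(v)=1$ for $t\in A$, and let $\delta_t(v)=\max\{0,1-|W|\lambda_t(v)\}$ for $t\notin A$. In the second case, the average of $\delta_t(v)$ over $v$ is at most $1/R$ plus the total variation distance of $\pi_t$ from the uniform distribution. Let $\bar\delta(v)=\frac1m\sum_t\delta_t(v)$. Pinsker's inequality, Jensen's inequality, and (4) give
$$\frac1{|W|}\sum_v\mathbb E[\bar\delta(v)]\le\rho+\sqrt\kappa+\frac1R .$$

Call $v$ *deficient* if, for some color, the values $\delta_t(v)$ of the $N$ indices of that color sum to more than $N/2$. Fix the points, a grid point $v$, and a color $w$. The mean of $\delta_t(v)$ over the indices of color $w$ is an average of $r$ independent random variables in $[0,1]$. The $i$-th variable is the mean over the indices with party $i$ and value $w-c_i$. The expectation of the average is $\bar\delta(v)$.

If $\bar\delta(v)\le1/4$, then Hoeffding's inequality and a union bound over the colors show that $v$ is deficient with probability at most $q\exp(-r/8)\le1/q$. By Markov's inequality, the expected number of deficient grid points is thus at most $(4\rho+4\sqrt\kappa+o(1))|W|$.

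Define
$$\varphi(v)=2\cdot\mathbf 1[v\text{ is deficient}]+\frac Fq\sum_{t\in A}\lambda_t(v).$$
Then $0\le\varphi(v)\le R+2$ and
$$\frac1F\sum_v\mathbb E[\varphi(v)]\le\big(9\rho+8\sqrt\kappa+o(1)\big)N. \tag{6}$$

Call a grid line $e$ *typical* if $\sum_{v\in e}\varphi(v)\le F$. At least half the points of a typical line are not deficient. Let $T_w$ be the set of indices of color $w$ outside $A$. If $v$ is not deficient, then $\sum_{t\in T_w}\lambda_t(v)\ge N/(2|W|)=1/(2F)$. So every typical line satisfies
$$\sum_{t\in A}\lambda_t(e)\le q\qquad\text{and}\qquad\sum_{t\in T_w}\lambda_t(e)\ge\frac14\quad\text{for every color } w. \tag{7}$$

**Step 3: Weights.** Fix $c$. Every grid line $e$ receives a factor $M_A(e)$ and a factor $M_w(e)$ for each color $w$. All factors start at $1$. When $p_t$ is exposed, at most one factor of $e$ changes, according to the following rules.

- If $t\in A$ and $\sum_{t'\in A,\,t'\le t}\lambda_{t'}(e)\le q$, multiply $M_A(e)$ by $\dfrac{1-X_t(e)}{1-\lambda_t(e)}$.
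- If $t\in T_w$ and $X_{t'}(e)=0$ for all earlier $t'\in T_w$, add $\min\{4,\,M_w(e)/\lambda_t(e)\}\cdot\big(X_t(e)-\lambda_t(e)\big)$ to $M_w(e)$. If $\lambda_t(e)=0$, add nothing.

At all times, $0\le M_A(e)\le\exp(2q)$ and $0\le M_w(e)\le5$. As long as no light point with index in $T_w$ has landed on $e$, we have $M_w(e)=\max\{0,\,1-4\sum\lambda_t(e)\}$, where the sum runs over the exposed indices of $T_w$.

Let $\mu(e)$ be the final product of all $q+1$ factors. It is at most $U=5^q\exp(2q)\le2^{6q}$. Each change of the product is $X_t(e)-\lambda_t(e)$ times a coefficient that is determined by the earlier points. The product is therefore a martingale, and $\mathbb E[\mu(e)]=1$.

By (7), a typical line with $\mu(e)>0$ contains a point of every color and no light point with index in $A$. Let $S$ consist of all heavy points, together with the points of the $\tau(A,c)$ indices in an optimal extension of $A$. Then *every typical line of positive weight meets $S$.*

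**Step 4: The weight is spread out.** Let $\operatorname{load}(v)=\frac1\Delta\sum_{e\ni v}\mu(e)$, which is at most $U$. For a color $w$, let $\mu^w(e)$ be the final product of all factors except $M_w(e)$. Then $\mu(e)\le5\mu^w(e)$ and
$$\mu^w(e)=1+\sum_t\gamma^w_t(e)\big(X_t(e)-\lambda_t(e)\big).$$
Here $\gamma^w_t(e)$ is determined by $p_1,\dots,p_{t-1}$, has absolute value at most $U$, and is zero for $t\in T_w$. For $v\in W$, define
$$Y^w(v)=\frac1\Delta\sum_t\sum_{e\ni v}\gamma^w_t(e)\big(X_t(e\setminus\{v\})-\lambda_t(e\setminus\{v\})\big).$$

The terms for different $t$ are martingale differences. The sets $e\setminus\{v\}$ with $e\ni v$ are pairwise disjoint, so at most one of the indicators in term $t$ equals $1$. The conditional variance of this term is thus at most $\Delta\cdot(U/\Delta)^2\cdot R/N$. Summing over $t$ gives $\mathbb E[Y^w(v)^2]\le qRU^2/\Delta$, and therefore
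$$\sum_{v,w}\mathbb E|Y^w(v)|\le FN\cdot q\cdot U\sqrt{qR/\Delta}=\frac{q^{3/2}U}{\sqrt R}\,N=o(N). \tag{8}$$

Call $v$ *special* if it is a light point with index in $A$. Suppose that $v$ is not special. If $v=p_t$ for some $t\notin A$, let $w$ be the color of $t$. Otherwise, let $w$ be any color. Because the points are distinct, $\gamma_t^w(e)X_t(\{v\})=0$ for all $t$ and $e$. Consequently,
$$\frac1\Delta\sum_{e\ni v}\mu^w(e)\le1+Y^w(v)+U\sum_t\lambda_t(v)\le 1+Y^w(v)+\frac{qRU}{F}.$$
The last term is $o(1)$. For large $q$, every grid point that is not special therefore satisfies
$$\operatorname{load}(v)\le6+5\sum_w|Y^w(v)|. \tag{9}$$

**Step 5: Adding up.** By Step 3, a line of positive weight either satisfies $\sum_{v\in e}\varphi(v)>F$ or meets $S$. Hence
$$\frac1\Delta\sum_e\mu(e)\le\frac1F\sum_v\varphi(v)\operatorname{load}(v)+\sum_{v\in S}\operatorname{load}(v).$$
The set $S$ contains no special point. The special points contribute at most $m(R+2)U/F=o(N)$ to the first term on the right. For all other points we apply (9). Since $\varphi(v)/F\le1$, we obtain
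$$\frac1\Delta\sum_e\mu(e)\le\frac6F\sum_v\varphi(v)+6|S|+10\sum_{v,w}|Y^w(v)|+o(N).$$

Now take expectations over the points and $c$. The left side has expectation $N/2$. By (3), (5), (6), and (8),
$$\frac N2\le\frac N{10}+\frac{6N}{100}+6\,\mathbb E[\tau(A,c)]+o(N).$$
For large $q$, this gives $\mathbb E[\tau(A,c)]>N/20$, contradicting the choice of $A$ and $\mathcal S$. ◀
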